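\documentclass[conference,a4paper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\dv}{d_{\mathrm v}}
\newcommand{\dc}{d_{\mathrm c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{{\boldsymbol a}}
\newcommand{\bv}{{\boldsymbol b}}
\newcommand{\fv}{{\boldsymbol f}}
\newcommand{\gv}{{\boldsymbol g}}
\newcommand{\pv}{{\boldsymbol p}}
\newcommand{\uv}{{\boldsymbol u}}
\newcommand{\vv}{{\boldsymbol v}}
\newcommand{\xv}{{\boldsymbol x}}
\newcommand{\yv}{{\boldsymbol y}}
\newcommand{\zv}{{\boldsymbol z}}
\newcommand{\xb}{\bar{\boldsymbol x}}
\newcommand{\yb}{\bar{\boldsymbol y}}
\newcommand{\Am}{{\boldsymbol A}}
\newcommand{\Dm}{{\boldsymbol D}}
\newcommand{\Xm}{{\boldsymbol X}}
\newcommand{\Zm}{{\boldsymbol Z}}
\newcommand{\zero}{{\boldsymbol 0}}
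\newcommand{\one}{{\boldsymbol 1}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of Threshold Saturation for Regular Nonbinary SC-LDPC Codes on the Binary Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the threshold saturation theorem of Graell i Amat, Andriyanova and Piemontese, with the same bound on the coupling width. The theorem concerns density evolution on the binary erasure channel for regular spatially-coupled low-density parity-check (SC-LDPC) ensembles with edge labels in the general linear group and node degrees at least two. The proof takes the running maximum of a fixed point and sums by parts once. For the entropy potential, whose existence we also prove, it shows that width $w$ guarantees decoding below $w/(w+\dv)$ times the potential threshold, where $\dv$ is the variable node degree. This factor does not depend on the alphabet size, the check node degree or the chain length.
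\end{abstract}

\section{Introduction}

When copies of a low-density parity-check (LDPC) code are coupled along a terminated chain, belief propagation (BP) can decode well beyond the threshold of a single copy. For regular binary codes on the binary erasure channel (BEC), the BP threshold rises to the maximum a posteriori (MAP) threshold \cite{KRU11}. This threshold saturation was observed numerically for nonbinary spatially-coupled LDPC (SC-LDPC) codes in \cite{PGC}.

The main theorem of Graell i Amat, Andriyanova and Piemontese \cite{GAP} treats codes with $m$ bits per symbol. It states that, below the potential threshold, the coupled density evolution (DE) has no nonzero fixed point once the width exceeds $mK/(2\Delta E)$. Here $\Delta E$ is an energy gap and $K$ bounds the Hessian of a coupled potential. The extended version \cite{AG} assumes that the potential exists, verifies this numerically for many ensembles, and relies on the method of Yedla \emph{et al.} \cite{YJNP} for the coupling step. That method builds a modified one-sided recursion, passes to its limit, shifts the limit by one position, and estimates the change of the coupled potential by a Taylor expansion and a Hessian bound. Zhang \emph{et al.} \cite{Zhang} later constructed a potential for all degrees and all $m$ from a duality rule for entropy, which they derived from Gaussian binomial identities. They then followed the shift argument of \cite{KYMP}.

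A second approach integrates along a monotone profile. It was developed for scalar systems, continuous and discrete, by Kudekar, Richardson and Urbanke \cite{KRUwave}. The closest result to our computation is Kasai's endpoint identity \cite[Lemma~3.1]{Kasai} for monotone vector profiles on the real line, with diagonal weights. In \cite{Kasai}, which aims at multidimensional coupling, the profile is the limit of a capped recursion. Decoding is then deduced by assuming contraction near zero, removing the cap, and approximating the continuum by a grid.

In this paper, the coupling step is a single lemma about finite sums (Lemma~\ref{lem:key}). Its summation by parts is a discrete counterpart of the integration in \cite{KRUwave,Kasai}, and we add two observations. First, the running maximum of any fixed point is already a suitable monotone profile, so no auxiliary recursion or limit is needed. Second, monotonicity alone bounds the summation error, so no continuum approximation or Hessian bound is needed. The coupled potential appears only when we check that our width condition covers that of \cite{GAP}. We also rederive the potential of \cite{Zhang} from the dimension formula for subspaces, and obtain for it an explicit rate of saturation (Corollary~\ref{cor:rate}). Apart from the DE equations, no result of the cited papers is used.

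\subsection{Notation}
Vectors are rows, and a prime on a function denotes its gradient. The order $\preceq$ and maxima of vectors are componentwise. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum. Throughout, $m,L,w\ge1$ and $\dv,\dc\ge2$ are integers.

\section{Density Evolution for the Regular and the Coupled Ensembles}

Code symbols lie in $\mathbb F_2^m$, and each edge carries a uniformly random invertible linear map. Each bit is erased with probability $\eps$. A BP message is then a subspace of $\mathbb F_2^m$. Variable nodes intersect their inputs and check nodes add them \cite{RU}.

Because of the edge labels, the law of a message is invariant under the general linear group. Such a law is determined by the complementary cumulative distribution function (CCDF) of the dimension. We say that an invariant random subspace $S$ has law $\av$ if $a_k=\Pr(\dim S\ge k)$ for $1\le k\le m$. These vectors form the set
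\[
\cC=\{\av\in\mathbb R^m: 1\ge a_1\ge\dots\ge a_m\ge0\},
\]
which is closed under averages and maxima. For independent $S$ and $T$ with laws $\av$ and $\bv$, let $\av\boxdot\bv$ be the law of $S\cap T$ and $\av\boxtimes\bv$ the law of $S+T$. These are the operations of \cite{GAP}, written for CCDF vectors.

\subsection{The $(\dv,\dc,m)$ Regular Ensemble}
Let $p_k(\eps)$ be the probability that at least $k$ of $m$ bits are erased. With node degrees $\dv$ and $\dc$, DE iterates the map $\xv\mapsto\fv(\gv(\xv);\eps)$ on $\cC$, where
\[
\fv(\yv;\eps)=\pv(\eps)\boxdot\bigl(\boxdot^{\dv-1}\yv\bigr),\qquad
\gv(\xv)=\boxtimes^{\dc-1}\xv ,
\]
and an exponent gives the number of copies of the argument.

\begin{lemma}\label{lem:DE}
The following hold on $\cC$.
\begin{enumerate}
\item Both operations are commutative and associative. They are affine and nondecreasing in each argument, and $\boxdot$ is bilinear.
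\item The maps $\fv$ and $\gv$ are polynomial, nondecreasing, and vanish at $\zero$. Moreover, $\fv(\yv;\eps)\preceq\pv(\eps)$.
\item If $0\le\eps<\eps'\le1$, there is $\theta\in[0,1)$ such that $\fv(\yv;\eps)\preceq\theta\fv(\yv;\eps')$ for all $\yv$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Commutativity and associativity are inherited from $\cap$ and $+$. Conditioning on the dimensions shows that both operations are affine in each argument. Since $\av\boxdot\zero=\zero$, the operation $\boxdot$ is bilinear. Now draw a uniform ordered basis $\alpha_1,\dots,\alpha_m$ and an independent uniform $\tau\in(0,1]$. The span of $\{\alpha_k:a_k\ge\tau\}$ has law $\av$ and grows with $\av$. Intersections and sums preserve inclusion, which proves 1).

Assertion 2) follows, using $\av\boxdot\one=\av\boxtimes\zero=\av$. For 3), take $\theta=\max_k p_k(\eps)/p_k(\eps')$, which is less than one because binomial tails are strictly increasing. Then $\pv(\eps)\preceq\theta\pv(\eps')\in\cC$, and 1) applies.
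\end{IEEEproof}

\subsection{The $(\dv,\dc,m,L,w)$ Coupled Ensemble}
Variable nodes occupy positions $1,\dots,L$. The edges leaving position $i$ are spread uniformly over the check positions $i,\dots,i+w-1$. A fixed point of the coupled DE is a matrix $\Xm$ with rows $\xv_1,\dots,\xv_{L+w-1}\in\cC$ such that
\begin{align}
\xv_i&=\frac1w\sum_{k=0}^{w-1}\fv(\yv_{i-k};\eps),&&1\le i<L+w,\label{eq:x}\\
\yv_i&=\frac1w\sum_{k=0}^{w-1}\gv(\xv_{i+k}),&&1\le i\le L,\label{eq:y}
\end{align}
where $\yv_i=\zero$ for all other integers $i$. Started from $\xv_i=\pv(\eps)$, the coupled DE decreases to a fixed point by Lemma~\ref{lem:DE}. Hence decoding succeeds if $\Xm=\zero$ is the only one.

\section{Potential Function and Threshold Saturation}

We use the potential function of \cite{GAP}.

\begin{definition}\label{def:U}
A symmetric invertible $m\times m$ matrix $\Dm$ with positive entries is \emph{admissible} if there are functions $F(\cdot;\eps)$, $0\le\eps\le1$, and $G$ on $\cC$ that vanish at $\zero$ and satisfy $F'=\fv\Dm$ and $G'=\gv\Dm$. Writing $\ip{\av}{\bv}=\av\Dm\bv\T$, its potential is
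\[
U(\xv;\eps)=\ip{\xv}{\gv(\xv)}-G(\xv)-F(\gv(\xv);\eps).
\]
\end{definition}

In this section $\Dm$ is any admissible matrix. Section~\ref{sec:D} shows that there always is one.

\begin{definition}
Let $\cX(\eps)=\{\xv\in\cC:\xv\preceq\pv(\eps)\}$, and let $\cN(\eps)$ consist of the points of $\cX(\eps)$ from which the uncoupled DE does not converge to $\zero$. The energy gap and the potential threshold are
\begin{align*}
\Delta E(\eps)&=\inf\{U(\xv;\eps):\xv\in\cN(\eps)\},\\
\eps^*&=\sup\{\eps\in[0,1]:\Delta E(\eps)\ge0\},
\end{align*}
with $\inf\emptyset=+\infty$.\footnote{In \cite{GAP} the supremum is restricted to values above the uncoupled BP threshold, which cannot make it larger. All our proofs remain valid if the constraint $\xv\preceq\pv(\eps)$ is dropped from $\cX(\eps)$, as it is in \cite{AG}.}
\end{definition}

\begin{lemma}\label{lem:U}
We have $\dv F(\yv;\eps)=\ip{\fv(\yv;\eps)}{\yv}$. If $0\le\eps<\eps'\le1$, then $\cN(\eps)\subseteq\cN(\eps')$, and there is $\theta\in[0,1)$ such that
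\begin{equation}\label{eq:theta}
F(\yv;\eps)\le\theta F(\yv;\eps')\quad\text{for all }\yv\in\cC .
\end{equation}
Finally, $\Delta E(\eps)\ge0$ for all $\eps<\eps^*$.
\end{lemma}
\begin{IEEEproof}
Since $\boxdot$ is bilinear, $\fv(t\yv;\eps)=t^{\dv-1}\fv(\yv;\eps)$. Integrating $F'$ from $\zero$ to $\yv$ gives the formula for $F$, and Lemma~\ref{lem:DE} then gives \eqref{eq:theta}. The set $\cX(\eps)$ and all DE iterates grow with $\eps$, hence so does $\cN(\eps)$. By \eqref{eq:theta}, $U$ is nonincreasing in $\eps$. Thus $\Delta E$ is nonincreasing, which proves the last claim.
\end{IEEEproof}

The next lemma contains the whole coupling argument.

\begin{lemma}\label{lem:key}
If the coupled DE has a nonzero fixed point, then there is $\xv\in\cC\setminus\{\zero\}$ with
\[
\xv\preceq\fv(\gv(\xv);\eps)\quad\text{and}\quad
U(\xv;\eps)\le\frac{\ip{\xv}{\gv(\xv)}}{w}.
\]
\end{lemma}
\begin{IEEEproof}
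We omit $\eps$. For $i\in\mathbb Z$, define
\begin{align*}
\uv_i&=\max_{j\le i}\fv(\yv_j),&
\xb_i&=\frac1w\sum_{k=0}^{w-1}\uv_{i-k},\\
\vv_i&=\gv(\xb_i),&
\yb_i&=\frac1w\sum_{k=0}^{w-1}\vv_{i+k}.
\end{align*}
These four sequences lie in $\cC$, are nondecreasing, and vanish for $i\le-w$. Put $\xv=\uv_L$ and $\yv=\gv(\xv)$. For $i\ge L+w$ we have $\uv_i=\xb_i=\xv$ and $\vv_i=\yb_i=\yv$.

By \eqref{eq:x}, $\xv_i\preceq\xb_i\preceq\xv$, so $\xv\ne\zero$. By \eqref{eq:y}, $\yv_j\preceq\yb_j\preceq\yb_i$ whenever $j\le i$. Therefore
\begin{equation}\label{eq:sub}
\uv_i\preceq\fv(\yb_i),
\end{equation}
and taking $i$ large gives $\xv\preceq\fv(\yv)$.

For $\av\preceq\bv$ in $\cC$, integration along the segment gives $F(\bv)-F(\av)\ge\ip{\fv(\av)}{\bv-\av}$, since $\fv$ is nondecreasing and $\Dm$ has positive entries. The same holds for $G$ and $\gv$. Write $\partial\av_i=\av_i-\av_{i-1}$. Summing these inequalities along $\yb_i$ and $\xb_i$, and using \eqref{eq:sub}, we get
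\begin{equation}\label{eq:lower}
F(\yv)\ge\sum_i\ip{\uv_{i-1}}{\partial\yb_i},\quad
G(\xv)\ge\sum_i\ip{\partial\xb_i}{\vv_{i-1}}.
\end{equation}
All sums have finitely many nonzero terms. Telescoping $\ip{\xb_i}{\vv_i}$ gives
\begin{align}
\ip{\xv}{\yv}
&=\sum_i\ip{\partial\xb_i}{\vv_{i-1}}+\sum_i\ip{\xb_i}{\partial\vv_i}\nonumber\\
&=\sum_i\ip{\partial\xb_i}{\vv_{i-1}}+\sum_i\ip{\uv_i}{\partial\yb_i},\label{eq:parts}
\end{align}
because the last sum on each line is $\frac1w\sum_j\sum_{k=0}^{w-1}\ip{\uv_j}{\partial\vv_{j+k}}$. Subtracting \eqref{eq:lower} from \eqref{eq:parts} leaves
\[
U(\xv)\le\sum_i\ip{\partial\uv_i}{\partial\yb_i}.
\]
Here $\partial\yb_i=(\vv_{i+w-1}-\vv_{i-1})/w\preceq\yv/w$, while the vectors $\partial\uv_i$ are nonnegative and sum to $\xv$. So the right side is at most $\ip{\xv}{\yv}/w$.
\end{IEEEproof}

To state the width condition of \cite{GAP}, we need the coupled potential \cite{GAP,AG}. With $\yv_i$ given by \eqref{eq:y}, it is the polynomial
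\[
U(\Xm;\eps)=\sum_{i=1}^{L+w-1}\bigl[\ip{\xv_i}{\gv(\xv_i)}-G(\xv_i)\bigr]-\sum_{i=1}^{L}F(\yv_i;\eps).
\]
Let $K$ be any upper bound on the norm $\|U''(\Xm;\eps)\|_\infty$ of its Hessian over the matrices $\Xm$ with rows in $\cX(\eps)$.

\begin{theorem}\label{thm:main}
Let $\Dm$ be admissible and $0\le\eps<\eps^*$. The coupled DE of the $(\dv,\dc,m,L,w)$ ensemble has no fixed point other than $\zero$ under any one of the following conditions:
\begin{enumerate}
\item $w>m\eps\|\Dm\|_\infty/\Delta E(\eps)$;
\item $w>mK/(2\Delta E(\eps))$;
\item $w>\dv\theta/(1-\theta)$, where $\theta\in[0,1)$ satisfies \eqref{eq:theta} for some $\eps'\in(\eps,\eps^*)$.
\end{enumerate}
\end{theorem}

Case 2) is the theorem of \cite{GAP}. A fraction with denominator zero is read as $+\infty$. By Lemma~\ref{lem:U}, case 3) supplies a finite width, independent of $L$, for every $\eps<\eps^*$. Saturation therefore needs neither strict positivity of the gap nor a stability analysis, even for $\dv=2$.

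\begin{IEEEproof}
Suppose there is a nonzero fixed point. Take $\xv$ from Lemma~\ref{lem:key} and put $\yv=\gv(\xv)$. Since $\zero\neq\xv\preceq\fv(\yv;\eps)\preceq\pv(\eps)$, all DE iterates from $\xv$ dominate $\xv$, and $\xv\in\cN(\eps)$. We show that each condition fails.

1) The entries of $\pv(\eps)$ sum to $m\eps$, so
\begin{equation}\label{eq:gap}
0\le\Delta E(\eps)\le U(\xv;\eps)\le\frac{\ip{\xv}{\yv}}{w}\le\frac{m\eps\|\Dm\|_\infty}{w}.
\end{equation}

2) Let $w\ge2$ and $\dc\ge3$. By \eqref{eq:gap}, it suffices to show that $K\ge2\|\Dm\|_\infty$. As $\zero$ is neutral for $\boxtimes$, the linear part of $\gv$ is $\dc-1$ times the identity. So the quadratic part of $U(\Xm;\eps)$ is $\frac{\dc-1}{2}\sum_i\ip{\xv_i}{\xv_i}$ minus a quadratic form in $\Am\Xm$, where $\Am$ is the $L\times(L+w-1)$ averaging matrix in \eqref{eq:y}. Since $\Am$ has more columns than rows, there is $\zv$ with $\Am\zv\T=\zero$ and $\max_i|z_i|=1$. The Hessian at $\zero$ maps $\Zm=\zv\T\one$ to $(\dc-1)\Zm\Dm$. Comparing largest absolute entries gives $K\ge(\dc-1)\|\Dm\|_\infty$, as required.

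Two degenerate cases remain. If $w=1$, then $U(\Xm;\eps)=\sum_iU(\xv_i;\eps)$. Since $U$ and $U'$ vanish at $\zero$, the definition of $K$ gives $\Delta E(\eps)\le U(\xv;\eps)\le mK/2$. The case $\dc=2$ cannot occur: then $\yv=\xv$, and $0<x_1\le f_1(\xv;\eps)\le p_1(\eps)x_1$ contradicts $\eps<1$.

3) By Lemma~\ref{lem:U}, $\xv\in\cN(\eps')$, so $U(\xv;\eps')\ge0$. The same lemma gives $\dv F(\yv;\eps)\ge\ip{\xv}{\yv}$, which is positive because $\xv$ and $\yv$ are nonzero. Hence
\begin{align*}
F(\yv;\eps')&=F(\yv;\eps)+U(\xv;\eps)-U(\xv;\eps')\\
&\le(1+\dv/w)F(\yv;\eps).
\end{align*}
With \eqref{eq:theta}, this yields $1\le\theta(1+\dv/w)$, that is, $w\le\dv\theta/(1-\theta)$.
\end{IEEEproof}

\section{Existence of $\Dm$, and Formulas for $F$ and $G$}\label{sec:D}

Let $H(\av)=\sum_ka_k$ be the mean dimension of a subspace with law $\av$. Taking expectations in $\dim(S\cap T)+\dim(S+T)=\dim S+\dim T$ gives
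\begin{equation}\label{eq:dual}
H(\av\boxdot\bv)+H(\av\boxtimes\bv)=H(\av)+H(\bv).
\end{equation}
This is the duality rule of \cite[Lemma~1]{Zhang}. Building the potential from such a rule is the idea of \cite{KYMP,Zhang}, and the positivity below appears, with a different proof, in \cite[Lemma~3]{Zhang}.

Since $\boxdot$ is bilinear and commutative, there is a unique symmetric matrix $\Dm_0=(d_{ij})$ with
\[
\av\Dm_0\bv\T=H(\av\boxdot\bv)\qquad\text{for all }\av,\bv\in\cC.
\]

\begin{proposition}\label{prop:D}
The matrix $\Dm_0$ is admissible, $\|\Dm_0\|_\infty=1$, and
\begin{align*}
F(\yv;\eps)&=\frac1{\dv}H\bigl(\pv(\eps)\boxdot(\boxdot^{\dv}\yv)\bigr),\\
G(\xv)&=H(\xv)-\frac1{\dc}H\bigl(\boxtimes^{\dc}\xv\bigr).
\end{align*}
\end{proposition}
\begin{IEEEproof}
\emph{Gradients.} Both functions vanish at $\zero$. By symmetry, each copy of $\yv$ or $\xv$ contributes equally to the derivative. Hence $F'(\yv;\eps)$ is the gradient of $\bv\mapsto H(\fv(\yv;\eps)\boxdot\bv)$, namely $\fv(\yv;\eps)\Dm_0$. Likewise, $G'(\xv)$ is the gradient of $\bv\mapsto H(\bv)-H(\gv(\xv)\boxtimes\bv)$, which is $\gv(\xv)\Dm_0$ by \eqref{eq:dual}.

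\emph{Positivity.} Draw independent uniform ordered bases $(\alpha_k)$ and $(\beta_k)$. Let $S_i$ and $T_j$ be the spans of their first $i$ and $j$ vectors. For $0\le i,j\le m$, put
\begin{equation}\label{eq:h}
h_{ij}=\E\dim(S_i\cap T_j)=\sum_{k\le i}\sum_{l\le j}d_{kl}.
\end{equation}
Then $d_{ij}=h_{ij}-h_{i-1,j}-h_{i,j-1}+h_{i-1,j-1}$. By the dimension formula, this is the mean codimension of
\[
(S_{i-1}\cap T_j)+(S_i\cap T_{j-1})\quad\text{in}\quad S_i\cap T_j .
\]
With positive probability, $(\beta_k)$ is a reordering of $(\alpha_k)$ with $\beta_j=\alpha_i$. In that event $\alpha_i$ lies in the second space but not in the first. Thus $d_{ij}>0$. Since $\av\boxdot\one=\av$, each row of $\Dm_0$ sums to one.

\emph{Invertibility.} Theorem~\ref{thm:main} does not use this property, but Definition~\ref{def:U} asks for it. Counting the $r$-tuples of vectors in a subspace $S$ according to their span $W$ gives the classical identity
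\[
z^{\dim S}=\sum_{W\subseteq S}\ \prod_{l=0}^{\dim W-1}(z-2^l),\qquad z=2^r .
\]
It holds for every $r$, hence as an identity of polynomials in $z$. Differentiating at $z=1$ gives
\[
\dim S=\sum_{0\ne W\subseteq S}c_{\dim W},\qquad c_k=\prod_{l=1}^{k-1}(1-2^l)\ne0 .
\]
Let $n_k$ be the number of $k$-dimensional subspaces of $\mathbb F_2^m$, and let $q_{ik}$ be the probability that $S_i$ contains a given one. Taking $S=S_i\cap T_j$ and averaging yields
\[
h_{ij}=\sum_{k=1}^m q_{ik}\,n_kc_k\,q_{jk},\qquad 1\le i,j\le m .
\]
The matrix $(q_{ik})$ is triangular with positive diagonal, and $n_kc_k\neq0$. So $(h_{ij})_{i,j=1}^m$ is invertible, and by \eqref{eq:h} so is $\Dm_0$.
\end{IEEEproof}

We call the potential of $\Dm_0$ the entropy potential. For it, case 3) of Theorem~\ref{thm:main} takes a simple form.

\begin{corollary}\label{cor:rate}
Let $\eps^*$ be the potential threshold for $\Dm_0$. The coupled DE of the $(\dv,\dc,m,L,w)$ ensemble has no nonzero fixed point if
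\[
\eps<\frac{w}{w+\dv}\,\eps^* .
\]
\end{corollary}
\begin{IEEEproof}
Choose $\eps'\in(\eps,\eps^*)$ with $\theta=\eps/\eps'<w/(w+\dv)$. By case 3), it suffices to prove \eqref{eq:theta} for this $\theta$.

Let $R$ have law $\boxdot^{\dv}\yv$. Independently, let $P_\eps$ be the span of the unit vectors at the erased bits of a symbol. Since $R$ is invariant, $\dv F(\yv;\eps)=\E\dim(R\cap P_\eps)$. Generate $P_\eps$ from $P_{\eps'}$ by retaining each erasure independently with probability $\theta$. Given $R$ and $P_{\eps'}$, choose $\dim(R\cap P_{\eps'})$ erased coordinates that determine the vectors of $R\cap P_{\eps'}$. The retained ones among them determine the vectors of $R\cap P_\eps$. Hence $\E\dim(R\cap P_\eps)\le\theta\,\E\dim(R\cap P_{\eps'})$.
\end{IEEEproof}

\section{Numerical Examples}

For $m=2$, we have $h_{11}=1/3$, $h_{12}=1$ and $h_{22}=2$, so
\[
\Dm_0=\frac13\begin{pmatrix}1&2\\2&1\end{pmatrix}.
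\]
This matrix is indefinite, so $G$ is not convex. Lemma~\ref{lem:key} is unaffected, because it only compares ordered pairs of vectors.

For $m=1$ and $\dv=\dc=3$, we have $U(x;1)=x^2(1-x)^3(3-x)/3\ge0$, so $\eps^*=1$. At $\eps=0.97$, Corollary~\ref{cor:rate} applies for $w\ge98$. The Hessian method gives the estimate $600$ for the same system \cite[Example~5]{YJNP14}.

For $\dv=3$ and any $m$, $\dc$ and $L$, a width $w\ge297$ guarantees decoding below $0.99\,\eps^*$, with $\eps^*$ taken for $\Dm_0$. These widths are sufficient, and we do not claim that they are tight.

\section{Conclusions}

For regular nonbinary SC-LDPC ensembles on the BEC, a running maximum and one summation by parts turn a nonzero coupled fixed point into a point of small uncoupled potential outside the basin of zero. This proves the theorem of \cite{GAP} for every admissible matrix. For the entropy potential, it also places the coupled BP threshold at or above $w\eps^*/(w+\dv)$. The equality of $\eps^*$ and the MAP threshold, conjectured in \cite{GAP}, is a separate question that we have not addressed.

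\end{document}
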